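# Almost Fourth-Order Convergence of Direct Transcription with Several Commuting Controls and No Regularity of the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth optimal control problems with a given initial state, bounded trajectories, a running cost that does not depend on the control, and no terminal or state constraints. Any number of controls may enter the dynamics affinely, through complete commuting vector fields, with values in a polytope.

We prove that, for every $\gamma>0$, piecewise constant controls on $N$ movable intervals attain the optimal value up to $\mathcal O(N^{-4+\gamma})$. Nothing is assumed about the optimal control. For such controls the exponent four cannot be raised.

If the cost functional is bounded below and the polytope has interior points, then global minimizers of a penalty-barrier finite element method with movable nodes converge with the same order, in cost and in residual norm.

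## 1 Introduction

**Problem statement.** Given $y_0\in\mathbb R^{n_y}$ and a compact convex polytope $U\subset\mathbb R^m$, consider

$$
\begin{aligned}
\min\quad &F(y,u)=\varphi(y(1))+\int_0^1 f(y,t)\,dt\\
\text{s.t.}\quad &\dot y=g_0(y,t)+\sum_{i=1}^m u_i\,g_i(y,t),\qquad y(0)=y_0,\qquad u(t)\in U\ \text{ a.e.}
\end{aligned}\tag{1}
$$

We write $J(u)$ for the cost along the exact trajectory of $u$, and $J^\star$ for its infimum. The fields $g_1,\dots,g_m$ are assumed to commute. This covers systems $\dot y=g_0(y,t)+B(t)u$ and mechanical systems driven by forces or torques.

**Numerical solution of optimal control problems.** Neuenhofen [1] proposed a penalty-barrier finite element method that aims at high order under mild assumptions. Its analysis assumes that the solution is smooth on every element. The later works [2, 3] assume that the solution is well approximated by piecewise polynomials.

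Such assumptions cannot be read off the data. For smooth data, any measurable function can be the optimal control [4]. Even for generic single-input systems, the available regularity theory allows iterated accumulations of switches [5].

Without regularity, Veliov [6] obtained second order for control-affine problems under a structural condition on the fields. Higher-order schemes were studied by Grüne and Kloeden [7]. They rest on finite descriptions of the iterated integrals of admissible controls, which are known in special cases, such as single-input systems that are nilpotent of order three [8]. We know of no published regularity-free estimate beyond second order for general nonlinear problems with several controls.

**Practical methods.** Treating switching times as unknowns is a standard technique [9]. Caponigro, Ghezzi, Piccoli and Trélat [10] penalize the total variation of the control. Their rates, for fixed endpoints, need controllability and a hypothesis on how the optimal switching times accumulate.

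**Scope of the paper.** Under the assumptions (A1)–(A3) of Section 2, we prove that $N$ constant pieces give an optimality gap $\mathcal O(N^{-4+\gamma})$ for every $\gamma>0$ (Theorem 6.1). No convexity, second-order condition, uniqueness or switching structure is required. Piecewise constant controls cannot exceed order four even when the solution is a polynomial. So, up to the loss $\gamma$, irregular solutions cost nothing in the worst-case order.

We do not classify optimal controls. Instead we charge a price for each piece and show that a minimizer of the priced problem has few pieces. The tools are:

- Goh's transformation [11];
- decay of an excess by blow-up, in the manner of De Giorgi [12], at a scale selected by Pliss's argument [13];
- a dilation identity of Derrick–Pohozaev type [14, 15].

**Structure.** Section 2 states the assumptions and derives a local cubic model. Section 3 introduces the priced problem and the excess. Section 4 constructs a limit problem, and Section 5 proves the decay of the excess. Section 6 gives the convergence theorems.

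## 2 Parameters of the problem

**Assumptions on the problem.**

- **(A1)** $\varphi,f,g_0,\dots,g_m$ are of class $C^\infty$.
- **(A2)** For each $t$, the fields $g_1(\cdot,t),\dots,g_m(\cdot,t)$ are complete and commute.
- **(A3)** The trajectories of all admissible controls exist on $[0,1]$ and are uniformly bounded.

We write $a\lesssim b$ for $a=\mathcal O(b)$, and $|v|_G^2=G[v,v]$ for a positive semidefinite form $G$.

**Monotone paths.** Let $u^{(1)},\dots,u^{(k)}$ be the vertices of $U$. A *path* is a map $X:[0,1]\to\mathbb R^k$ with $X(0)=0$, nondecreasing components and $\sum_jX_j(t)=t$. It defines the control $u=\sum_j\dot X_ju^{(j)}$, and every admissible control arises in this way. Polygons give piecewise constant controls.

Append time and running cost to the state. Let $\Phi_v$ be the time-one flow of $\sum_i v_ig_i$, and substitute $y=\Phi_v(w)$ with $v=\sum_jX_ju^{(j)}$. By (A2) the control drops out, and

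$$
J(X)=\hat\varphi(X(1),w(1)),\qquad \dot w=\hat g(X,w).
$$

By (A3) we may cut off $\hat\varphi$ and $\hat g$, so that all their derivatives are bounded. In particular, $J$ is Lipschitz in the maximum norm.

A vector is *vertical* if its time component vanishes. We also write a path as $(t,x(t))$ with $x\in\mathbb R^{k-1}$. A *line* is an affine function of $t$.

A *competitor* of $X$ on an interval $I$ is a path $Y$ with $Y=X$ outside $I$ and $\int_IY\,dt=\int_IX\,dt$.

**The cubic model.** A *model* is a functional

$$
\mathcal J(x)=\int W(t,x)\,dt+\frac12\iint_{s<t}x(t)\cdot Ax(s)\,ds\,dt,
$$

where $W$ is a polynomial of degree at most three and $A$ is skew. This form is preserved when we rescale, subtract a line, or restrict to an affine subspace. If two functions differ only on a subinterval and have the same integral there, then the difference of their values can be computed on that subinterval.

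The gradient of a model is $q(t)=\nabla_xW+A\int^tx+\text{const}$. We write $R=\nabla_x^2W$.

**Lemma 2.1.** *For each path $X$ and interval $I$ there is a model with*

$$
J(Y)-J(X)=\mathcal J(Y)-\mathcal J(X)+\mathcal O(|I|^5)
$$

*for all competitors $Y$ on $I$. The constant depends only on the problem.*

**Proof:** Let $\bar X$ be $X$ with the part on $I$ replaced by its chord. Let $\bar w$ and $\lambda$ be its state and adjoint state, and put $d=Y-\bar X$. On $I$ we have $d=\mathcal O(|I|)$ and $w-\bar w=\hat g_X\int^t d+\mathcal O(|I|^3)$, with $\hat g_X$ frozen at one point. Taylor's formula gives

$$
J(Y)-J(\bar X)=\int_I\lambda\cdot\big(\hat g(\bar X+d,\bar w)-\hat g(\bar X,\bar w)\big)\,dt+\iint_{s<t}B[d(t),d(s)]\,ds\,dt+\mathcal O(|I|^5).
$$

The constant bilinear form $B$ collects the term $\lambda\cdot\hat g_{Xw}[d,w-\bar w]$ and the second derivative of the remaining cost at the right end of $I$.

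The first integrand has bounded derivatives in $(t,d)$, so we may replace it by its cubic Taylor polynomial. The symmetric part of $B$ contributes a function of $\int_Id$, which is the same for all competitors. q.e.d.

The next lemma says that a nearly optimal straight segment controls every coefficient of the model, however large.

**Lemma 2.2.** *There are constants $K,C_0$, depending only on $k$, with the following property. Let $\bar x$ be a line whose components $X_j$ increase by $\Delta_j>0$ on an interval of length $T$, and put $|v|_\Delta^2=\sum_j(v_j/\Delta_j)^2$. Let $\rho>0$, and suppose that*

$$
\mathcal J(\bar x+d)\ge\mathcal J(\bar x)-\rho
$$

*for all vertical polygons $d$ that are supported in this interval, have at most $K$ pieces, and satisfy $\int d=0$ and $|\dot d|_\Delta\le1/T$. Let $R$ be taken at the midpoint of the segment, and put*

$$
G=R+C_0\,(\rho/T)\,|\cdot|_\Delta^2 .
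$$

*Scale so that $\rho=T=1$, the norm $|\cdot|_\Delta$ is $|\cdot|$, and the midpoint is at $t=0$. Write*

$$
\mathcal J(\bar x+d)-\mathcal J(\bar x)=\int\Big((\ell_0+t\ell_1+t^2\ell_2)\cdot d+\tfrac12(R+tR')[d,d]+\mathsf C[d,d,d]\Big)dt+\tfrac12\iint_{s<t}d(t)\cdot Ad(s).
$$

*Then $G\ge\mathrm{Id}$ and, with constants depending only on $k$,*

$$
\begin{gathered}
|\ell_1\cdot v|+|\ell_2\cdot v|\lesssim|v|_G,\qquad |\mathsf C[v,v,v]|\lesssim|v|_G^2\,|v|,\\
|R[v,v']|+|R'[v,v']|+|v\cdot Av'|\lesssim|v|_G|v'|_G .
\end{gathered}\tag{2}
$$

**Proof:** Split the expansion into its linear, quadratic and cubic parts $\mathcal J_1,\mathcal J_2,\mathcal J_3$. Testing with $\pm d$ and $\pm d/2$ gives

$$
\mathcal J_2(d)\ge-1,\qquad |\mathcal J_1(d)|+|\mathcal J_3(d)|\lesssim\mathcal J_2(d)+2 .
$$

We use $d=\psi(t)v$ with $|v|\le1$ and finitely many fixed small polygons $\psi$ of mean zero. For these the term with $A$ vanishes.

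- Taking $\psi^2$ symmetric about $0$ or about $\pm\frac14$ shows that $R$ and $R\pm\frac14R'$ are bounded below. This gives $G\ge\mathrm{Id}$ for a suitable $C_0$, and the bounds on $R$ and $R'$.
- Taking $\int\psi^3\ne0$ and $|v|=1$ gives the bound on $\mathsf C$.
- Taking two profiles with independent moments $(\int t\psi,\int t^2\psi)$, and $|v|_G\le1$, gives the bounds on $\ell_1$ and $\ell_2$.

Finally, take $d=\psi v\pm\psi'v'$ with $|v|_G,|v'|_G\le1$, where $\psi'$ is a second profile with $\iint_{s<t}(\psi(t)\psi'(s)-\psi'(t)\psi(s))\neq0$. This bounds $A$. q.e.d.

We record a consequence in unscaled form. Suppose that $x$ and $x'$ are defined on an interval within distance $\mathcal O(T)$ of the segment, have equal integrals, and stay within $|\cdot|_\Delta$-distance $\mathcal O(1)$ of $\bar x$. Then

$$
|\mathcal J(x)-\mathcal J(x')|\lesssim\rho+\int\big(|x-\bar x|_G^2+|x'-\bar x|_G^2\big)\,dt. \tag{3}
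$$

## 3 Penalized minimization approach

**Penalty form.** For small $\varepsilon>0$, minimize

$$
J(X)+\varepsilon\cdot(\text{number of pieces of }X)
$$

over all polygons with $\dot X_j\ge\varepsilon^2$ for every $j$. A minimizer $X_\varepsilon$ exists by compactness. Let $n_\varepsilon$ be its number of pieces.

Any polygon $Y$ with $n'$ pieces can be moved by $\mathcal O(\varepsilon^2)$ to satisfy the slope bound. Hence

$$
J(Y)-J(X_\varepsilon)\ge\varepsilon\,(n_\varepsilon-n')-\mathcal O(\varepsilon^2). \tag{4}
$$

Every piece of $X_\varepsilon$ has length $\gtrsim\varepsilon$, since otherwise it would pay to give it the slope of a neighbour. So every component increases by $\gtrsim\varepsilon^3$ on every piece.

**Theorem 3.1 (Number of pieces).** *Let $0<\beta<5$. Then $n_\varepsilon\le\varepsilon^{-1/\beta}$ for all sufficiently small $\varepsilon$.*

The proof occupies the rest of Sections 3–5. Suppose that the bound fails along a sequence $\varepsilon\to0$. Fix $\beta<\beta_1<\beta_2<5$. We pass to subsequences without further notice.

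**The excess.** For an interval $I$, let $E(I)$ be the infimum of $c+\int_I|X_\varepsilon-\bar x|_G^2\,dt$ over all $c\ge0$, lines $\bar x$ and forms $G\ge0$ such that

$$
J(Y)-J(X_\varepsilon)\le c+\int_I|Y-\bar x|_G^2\,dt\quad\text{for all competitors $Y$ on $I$.}
$$

The excess is monotone in $I$: for a subinterval, move the integral over the complement into $c$. It is also bounded, because we may take $G=0$. We put

$$
\mathcal E(I)=E(I)+\varepsilon+|I|^{\beta_2},
$$

and let $m_j(I)$ be the increase of the $j$th component of $X_\varepsilon$ on $I$.

**Choice of a window.** Parametrize $X_\varepsilon$ by an *index* $\sigma\in[0,1]$, linearly on each piece, so that each piece has index length $1/n_\varepsilon$. We identify an index interval $D$ with its time interval. We write $\delta(D)$ for its index length and $|D|$ for its duration.

**Lemma 3.2.** *There are windows $I=I_\varepsilon$, a constant $\vartheta>0$ and a set $\Sigma\subset[0,1]$ of positive measure with the following properties. We have $|I|\to0$, and the number of pieces in $I$ tends to infinity. After the index range of $I$ is rescaled to $[0,1]$, every dyadic interval $D$ that meets $\Sigma$ satisfies*

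$$
\liminf_{\varepsilon\to0}\frac{\mathcal E(D)}{\mathcal E(I)}\ge\delta(D)^{\beta_1},\qquad
\liminf_{\varepsilon\to0}\frac{m_j(D)}{m_j(I)}\ge\delta(D)^{\beta_1/\vartheta}\quad\text{for all }j. \tag{5}
$$

**Proof:** The function $\Psi=\mathcal E\prod_jm_j^\vartheta$ is monotone. On dyadic intervals of level at most $l_*=\lfloor\log_2n_\varepsilon\rfloor$ we have $\varepsilon^{1+3k\vartheta}\lesssim\Psi\lesssim1$. For small $\vartheta$, the total drop of $\log_2\Psi$ along any dyadic chain is therefore at most $(1-p)\beta_1l_*$, with a fixed $p>0$.

Let $D_l$ be the interval of level $l$ that contains $\sigma$. Call $l$ *good* for $\sigma$ if

$$
\Psi(D_{l+i})\ge2^{-\beta_1i}\,\Psi(D_l)\qquad\text{for }0\le i\le l_*-l .
$$

The bad levels can be covered greedily by disjoint ranges on which the average drop exceeds $\beta_1$. So at least $pl_*$ levels are good.

By averaging, some level $l\in[pl_*/4,(1-p/4)l_*]$ is good for a set of indices of measure at least $p/3$. The intervals of this level with duration above $12\cdot2^{-l}/p$ have total index length at most $p/12$. One of the other intervals, $I$, therefore contains such indices in proportion at least $p/4$.

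We may assume that $\Psi(D)/\Psi(I)$ converges for every dyadic $D$ in the rescaled range. Let $\Sigma$ consist of the indices for which this limit is at least $\delta(D)^{\beta_1}$ for all dyadic $D$ containing them. Then $\Sigma$ has measure at least $p/4$. Each factor of $\Psi$ is monotone, so (5) follows. q.e.d.

We will contradict the first inequality in (5).

## 4 The limit problem

**Scaling.** Rescale the window to $0\le t\le1$, rescale each component to $0\le X_j\le1$, and divide $J$ by $\mathcal E(I)$. Then $t=\sum_j\pi_jX_j$ with weights $\pi_j$ that we may assume convergent. We relabel so that $\pi_1\ge1/k$, and use $x=(X_2,\dots,X_k)$.

Let $\mathcal J_\varepsilon$ be the scaled model of the window. The error in Lemma 2.1 is now $o(1)$, because $\beta_2<5$.

By Helly's theorem, $X_\varepsilon$ converges almost everywhere to a monotone function $X(t)$. It also converges, as a function of the index, to a monotone function $P(\sigma)$. The limit $X$ may jump. We complete its graph by segments and regard it as a Lipschitz curve.

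**Marked points.** We will shrink $\Sigma$ several times, always keeping positive measure. Each time we remove a null set, so that all points of $\Sigma$ are density points of $\Sigma$ and points of differentiability of $P$.

The points $P(\sigma)$ with $\sigma\in\Sigma$ are called *marked*. By (5), every component increases strictly between two marked points, and so does time. Hence $X$ is continuous at marked points.

The *local span* at a marked point is the span of the increments of $X$ in a sufficiently small neighbourhood. Shrink $\Sigma$ so that its dimension is constant. Fix a marked point $a_0$ with local span $\mathcal N$. Choose continuity times $t_-<t(a_0)<t_+$ so close that all increments between them lie in $\mathcal N$, and discard the marked points outside this interval.

The local span now equals $\mathcal N$ at every marked point. Let $\mathcal N_0$ be its vertical part. A *limit competitor* is a monotone curve $Y$ in $X(t_-)+\mathcal N$ from $X(t_-)$ to $X(t_+)$ with $\int Y\,dt=\int X\,dt$.

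**Variations.** The cone of nonnegative vectors in $\mathcal N$ has finitely many generators $\chi_i$. Along the curve write $X'=\sum_ic_i\chi_i$ with bounded measurable $c_i\ge0$.

Let $\mathcal V$ be the space of fields $V=(V_t,V_x)$ that vanish at both ends and satisfy $V'=\sum_i\phi_ic_i\chi_i$ with bounded $\phi_i$. The curve $X+\theta V$ is monotone for small $\theta$ of either sign.

At a marked point, the generators that are used in every neighbourhood span $\mathcal N$. So $V$ can change by any $\nu\in\mathcal N$ within an arbitrarily small neighbourhood of that point, with total variation $\mathcal O(|\nu|)$. We say that $\mathcal V$ *contains approximate jumps at marked points*.

The derivative of $\int x\,dt$ along $V$ is $\int(V_x\,dt-V_t\,dx)$. Jumps by $\pm\nu\in\mathcal N_0$ at two marked points show that this derivative maps $\mathcal V$ onto $\mathcal N_0$.

**Lemma 4.1.** *Every limit competitor $Y$ is an almost everywhere limit of polygonal limit competitors whose slopes are positive in every component. If $Y$ is straight with positive slopes on an interval, then the approximants can be taken straight on the second half of that interval.*

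**Proof:** By the surjectivity just shown, the integrals of monotone curves with the given endpoints fill a neighbourhood of $\int X$ in $\int X+\mathcal N_0$. So some convex combination $Y^0$ of the chord and such a curve is a limit competitor whose components all grow at a fixed positive rate or faster.

Interpolate $(1-\theta)Y+\theta Y^0$ on a fine grid, restore the integral with a small hat function, and let $\theta\to0$. For the second claim, use the chord in place of $Y^0$ and put the hat on the first half of the straight part. q.e.d.

**Soft and stiff coordinates.** Suppose that we have bounded lines $\bar x_\varepsilon$ and forms $G_\varepsilon\ge\mathrm{Id}$ for which $\int|X_\varepsilon-\bar x_\varepsilon|_{G_\varepsilon}^2$ is bounded. Diagonalize $G_\varepsilon$, with convergent orthonormal eigenbases and with eigenvalues $\lambda_i$ that converge in $[1,\infty]$.

For a function $x$, put $d=x-\bar x_\varepsilon$ and $z_i=\sqrt{\lambda_i}\,d_i$. Call $i$ *stiff* if $\lambda_i\to\infty$, and *soft* otherwise. Write $\zeta$ for the stiff part of $z$.

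The coordinates $z_\varepsilon$ of $X_\varepsilon$ converge weakly in $L^2$ to some $z$. The soft ones converge boundedly almost everywhere. The stiff components of $X_\varepsilon-\bar x_\varepsilon$ tend to zero in measure, so all vectors of $\mathcal N_0$ are soft. By Fatou's lemma we may move $t_\pm$ slightly so that $z_\varepsilon(t_\pm)$ converge.

A function $z'$ on $[t_-,t_+]$ is *admissible* if:

- its soft part comes from a limit competitor;
- its stiff part lies in $L^2$;
- $\int z'=\int z$.

By Lemma 4.1, the admissible polygons with positive slopes and end values $\lim z_\varepsilon(t_\pm)$ are dense among the admissible functions.

To such a polygon add a line and a hat, both of size $o(1)$, so as to match the end values and the integral of $z_\varepsilon$. The slopes of the resulting curve $Y_\varepsilon$ converge to positive limits. Hence $Y_\varepsilon$ is a competitor of $X_\varepsilon$, with a bounded number of pieces on $[t_-,t_+]$. We call it a *recovery sequence*. The hat may be put on any piece.

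**Lemma 4.2 (Compactness).** *We have $\varepsilon=o(\mathcal E(I))$ in unscaled terms. For competitors $Y_\varepsilon$ that are polygons with boundedly many pieces on $[t_-,t_+]$,*

$$
\mathcal J_\varepsilon(Y_\varepsilon)\ge\mathcal J_\varepsilon(X_\varepsilon)-o(1). \tag{6}
$$

*After shrinking $[t_-,t_+]$ and $\Sigma$, the coordinates $z$ can be chosen so that the following hold on $[t_-,t_+]$.*

1. *Up to terms that are equal for all competitors, the coefficients of $\mathcal J_\varepsilon$ converge to those of a model $\mathcal J_0$.*
2. *$z_\varepsilon\to z$ strongly in $L^2$, and $\mathcal J_\varepsilon(z_\varepsilon)\to\mathcal J_0(z)$.*
3. *$z$ minimizes $\mathcal J_0$ among admissible functions.*
4. *$\zeta$ is a Lipschitz function of $(t,X,\int^tz)$.*

**Proof:** *Step 1: the first form.* The definition of $E$ provides lines and forms with

$$
J(Y)-J(X_\varepsilon)\lesssim1+\int|Y-\bar x_\varepsilon|_{G_\varepsilon}^2,\qquad\int|X_\varepsilon-\bar x_\varepsilon|_{G_\varepsilon}^2\lesssim1 . \tag{7}
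$$

These bounds persist if we replace $\bar x_\varepsilon$ by the $L^2$-projection of $X_\varepsilon$ onto lines, and then add $\mathrm{Id}$ to $G_\varepsilon$. So the construction above applies.

Take a recovery sequence $Y_\varepsilon$. By (7) it raises the cost by $\mathcal O(1)$, while the number of pieces it removes tends to infinity. Thus (4) gives $\varepsilon=o(\mathcal E(I))$. Inequality (6) then follows from (4) and Lemma 2.1.

*Step 2: the second form.* By (6) and (7), Lemma 2.2 applies with $\rho=\mathcal O(1)$ to a piece of $Y_\varepsilon$. From now on, let $\bar x_\varepsilon$ be the line of this piece and $G_\varepsilon$ the form from that lemma. Enlarging $\rho$, we may assume $G_\varepsilon\ge\mathrm{Id}$.

Apply (7) to $Y_\varepsilon\pm\psi v$, with a profile $\psi$ as in the proof of Lemma 2.2. This shows that the new form is bounded by a multiple of the old one. The two lines are at bounded distance in the old form. So $\int|X_\varepsilon-\bar x_\varepsilon|^2_{G_\varepsilon}$ is still bounded, and we use the coordinates of the new form.

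*Step 3: the coefficients.* We drop $\ell_0$. By (2), the remaining linear and quadratic coefficients are bounded in the coordinates $z$.

Let $\lambda_i\ge\lambda_j\ge\lambda_l$, with eigenvectors $e_i,e_j,e_l$. Polarize the cubic bound in (2) with the vectors $\sqrt{\lambda_l/\lambda_i}\,e_i$, $\sqrt{\lambda_l/\lambda_j}\,e_j$ and $e_l$. This gives $|\mathsf C_{ijl}|\lesssim\sqrt{\lambda_i\lambda_j}$. So the cubic term is a bounded combination of monomials $z_iz_jd_l$.

The monomials with stiff $l$ have three stiff indices and disappear in the limit. We obtain a model $\mathcal J_0$ that is at most quadratic in $\zeta$. For functions with bounded soft part,

$$
\mathcal J_\varepsilon(z')=\mathcal J_0(z')+\mathcal O\Big(\int|d'_{\rm stiff}|\,|\zeta'|^2\Big)+o(1)\Big(1+\int|z'|^2\Big). \tag{8}
$$

In particular, $\mathcal J_\varepsilon(z_\varepsilon)$ is bounded. By (6) and recovery,

$$
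\limsup\mathcal J_\varepsilon(z_\varepsilon)\le\mathcal J_0(z')\quad\text{for every admissible }z'. \tag{9}
$$

*Step 4: convexity in the stiff directions.* Let $M$ be the Hessian with respect to $\zeta$ of the polynomial $W$ in $\mathcal J_0$. It is an affine function of time and the soft coordinates. It equals the identity at the midpoint of the piece used in Step 2, and this midpoint lies in $a_0+\mathcal N$.

By (9), $\mathcal J_0$ is bounded below in $\zeta'$ along any polygonal limit competitor. Testing with rapidly oscillating $\zeta'$ shows that $M\ge0$ along that competitor.

Apply Lemma 4.1 on each side of $a_0$ separately. This gives a polygonal limit competitor through $a_0$ with positive slopes. Its small perturbations of mean zero sweep out a neighbourhood of $a_0$ in $a_0+\mathcal N$. So $M\ge0$ on that neighbourhood.

If $M(a_0)v=0$ for some $v\neq0$, then the affine function $M[v,v]$ has a local minimum zero at $a_0$. It therefore vanishes on all of $a_0+\mathcal N$, which is impossible. Hence $M(a_0)>0$.

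*Step 5: strong convergence.* Shrink $[t_-,t_+]$ around $t(a_0)$. Inequality (9) holds on the smaller interval by the same argument.

For small $\varepsilon$, the form $M$ is uniformly positive along $X_\varepsilon$. Moreover $\sup|d_{\rm stiff}|$ along $X_\varepsilon$ is as small as we wish, because $X_\varepsilon$ has small oscillation and $d_{\rm stiff}\to0$ in measure.

Insert $|\zeta_\varepsilon|^2\le2|\zeta_\varepsilon-\zeta|^2+2|\zeta|^2$ into (8). The double integral in the model is weakly continuous. We obtain, with some $c>0$,

$$
\mathcal J_\varepsilon(z_\varepsilon)\ge\mathcal J_0(z)+c\,\|\zeta_\varepsilon-\zeta\|_{L^2}^2-o(1).
$$

Together with (9), this proves claims 2 and 3. Claim 4 follows by solving the Euler–Lagrange equation for $\zeta$, in which $M$ is invertible. q.e.d.

## 5 Decay of the excess

We now regard the minimizer as a Lipschitz curve $Z=(t,z)$. We restrict $\mathcal J_0$ to the affine space in which admissible functions take their values, and call the restriction $\mathcal J$. Its vertical directions form the sum $\mathcal Z$ of $\mathcal N_0$ and the stiff space. We enlarge $\mathcal V$ by all Lipschitz variations of $\zeta$ that vanish at the ends.

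Along the curve, the gradient satisfies $dq=H\,dZ$, where

$$
H(Z)(\tau,\nu)=R(Z)\,\nu+\tau\,(\partial_t\nabla W+Az).
$$

Both $R$ and $H$ are affine in $Z$.

**Lemma 5.1 (Optimality conditions).** *After a linear function of $z$ is added to $W$, we have $q(b)=0$ and $R(b)\ge0$ at every marked point $b$. For marked points $b<b'$ and every field $V=\nu+\lambda Z$ with constant vector $\nu$ and constant scalar $\lambda$,*

$$
\int_b^{b'}q\cdot(V_z\,dt-V_t\,dz)=0. \tag{10}
$$

**Proof:** The constraint $\int z\,dt=\text{const}$ has a surjective derivative on $\mathcal V$. So the first- and second-order Lagrange conditions hold on finite-dimensional subspaces of $\mathcal V$, with a common multiplier. We absorb this multiplier into $W$.

The first variation of $\mathcal J$ is $\int q\cdot(V_z\,dt-V_t\,dz)$. The field $\nu+\lambda Z$, restricted to $[b,b']$, is a limit of elements of $\mathcal V$ with approximate jumps at $b$ and $b'$. This proves (10). For vertical constant $V$ it reads $\int_b^{b'}q\,dt=0$, and $b'\to b$ gives $q(b)=0$.

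The second variation is

$$
\int\dot q\cdot(V_z\,dt-V_t\,dz)+\int q\cdot(V_z\,dV_t-V_t\,dV_z),
$$

where $\dot q$ is the variation of $q$. Approximate $V=\psi(t)\nu$, where $\nu$ is vertical and $\psi$ is a step function of mean zero with jumps at marked points. By surjectivity, an $o(1)$ correction restores the linearized constraint.

Near a jump, $Z$ has small variation and $q$ is small, so these parts contribute $o(1)$. The term with $A$ vanishes because $\nu\cdot A\nu=0$. Hence $\int\psi^2R[\nu,\nu]\,dt\ge0$. Letting the support of $\psi$ shrink to $b$ gives $R(b)\ge0$. q.e.d.

Shrink $\Sigma$ so that $R$ and $H$ have constant ranks at the marked points.

**Blocks of the same type.** Fix $\kappa>0$ with $5-10\kappa>\beta_1$, and a small constant $c_0$ that depends only on $k$.

Let $D$ be a dyadic index interval of length $\delta$. Suppose that $D$ and its second neighbours on both sides meet $\Sigma$. Choose a marked point in each of these two neighbours. The part of the curve between them is the *block* of $D$.

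A block has a duration $T$, an increment $\Delta$, and an area $\alpha=\int(Z-\text{chord})\,dt$. Let $\Delta_j$ and $\alpha_j$ be the same quantities for the component $X_j$. The *type* of the block consists of the position of $D$ modulo five, together with the integer parts of

$$
c_0^{-1}\log\Delta_j\quad\text{and}\quad\alpha_j/(c_0T\Delta_j),\qquad j=1,\dots,k .
$$

Blocks of the same type are disjoint. By (5), and since $|\alpha_j|\le T\Delta_j$, there are only $\mathcal O(\log^k(1/\delta))$ types.

Group the intervals $D$ into dyadic intervals of length about $L=\delta^{1-\kappa}$. Those $D$ whose type occurs at most $2k$ times in their group have total length $\mathcal O(\delta^\kappa\log^k(1/\delta))$. This is summable over dyadic $\delta$.

By the Borel–Cantelli lemma we can therefore fix a marked point $a$ with the following property. For all small $\delta$, the interval $D$ containing the index of $a$ has a block, called block $0$, and its group contains $2k$ further blocks $1,\dots,2k$ of the same type.

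From now on, constants may depend on $a$ but not on $\delta$. All these blocks lie on an arc between two marked points, at index distance $\mathcal O(L)$ from $a$. This arc has length $\mathcal O(L)$, because $P$ is differentiable at $a$. We work on this arc.

**Local coordinates.** Move the origin to $a$. Split $z=\eta+\xi$ with $\eta\in\ker R(a)$ and $\xi\perp\ker R(a)$. Put $w=\int_a z\,dt$. Up to terms that are equal for all admissible functions,

$$
q=\nabla W+Aw,\qquad W=t\,h\cdot z+\tfrac12R(a)[\xi,\xi]+W_3(t,z),
$$

where $W_3$ is a homogeneous cubic. There are two cases.

*Case I: $h$ lies in the range of $R(a)$.* Subtracting a line from $z$ makes $h=0$. Let $W_0(t,\eta)$ and $A_0$ be the restrictions of $W_3$ and $A$ to $\xi=0$.

*Case II: it does not.* Pair the equation $q(b)=0$ with a vector of $\ker R(a)$ that is not orthogonal to $h$. This shows that the arc has duration $\mathcal O(L^2)$. We put $W_0=0$ and $A_0=0$.

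Let $\mathcal K(\eta)$ be the model with coefficients $W_0,A_0$. Put $p=\nabla W_0+A_0\int_a\eta\,dt$, and write $dp=H_0\,d(t,\eta)$. The matrix $H_0$ is linear in $(t,\eta)$. For marked points $b,b'$ on the arc,

$$
\begin{gathered}
\xi(b)=\mathcal O(L^2),\qquad\int_b^{b'}\xi\,dt=\mathcal O\big(L^2\,|t(b')-t(b)|\big),\\
p(b)=\mathcal O(L^3),\qquad H_0(b)=\mathcal O(L^2).
\end{gathered}\tag{11}
$$

The first two bounds follow from $q=R(a)\xi+\mathcal O(L^2)$, $q(b)=0$ and $\int_b^{b'}q\,dt=0$. The third is the $\eta$-component of $q(b)=0$.

For the fourth, $H(b)=H(a)+\mathcal O(L)$ has the same rank as $H(a)$. Its Schur complement therefore vanishes, so its block from $\ker H(a)$ to the cokernel of $H(a)$ is $\mathcal O(L^2)$. In Case I this block is $H_0(b)+\mathcal O(|\xi(b)|)$. The same argument shows, in both cases, that the $\eta\eta$-block of $R(b)$ is $\mathcal O(L^2)$.

Define

$$
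\Theta=L^5+L^2\int_{\rm arc}|\xi|\,dt .
$$

For admissible modifications of the arc that stay within $\mathcal O(L)$ of $a$,

$$
\mathcal J=\text{const}+\tfrac12\int R(a)[\xi,\xi]\,dt+\mathcal K(\eta)+\mathcal O\Big(L^5+L^2\int|\xi|\,dt\Big). \tag{12}
$$

**The dilation identity.** Let $V=\nu+\lambda Z$, where $\lambda=\mathcal O(1)$, $\nu=\mathcal O(L)$, and $\nu$ has no $\xi$-component. In Case II assume also that $\nu_t=\mathcal O(L^2)$. Then for marked points $b<b'$ on the arc,

$$
\int_b^{b'}p\cdot(V_\eta\,dt-V_t\,d\eta)=-\frac{3\lambda}2\int_b^{b'}R(a)[\xi,\xi]\,dt+\mathcal O(\Theta). \tag{13}
$$

To see this, put $B=W+z\cdot Aw$, so that $dB=\partial_tW\,dt+q\cdot dz$. Integration by parts turns (10) into

$$
\int_b^{b'}\big(q\cdot V_z+V_t\,\partial_tW+\lambda B\big)\,dt-\big[BV_t\big]_b^{b'}=0 .
$$

The left side is linear in $(W,A)$, and we split it into three parts.

- The part $(W_0,A_0)$ gives the left side of (13).
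- The part $\frac12R(a)[\xi,\xi]$ gives $\frac{3\lambda}2\int R(a)[\xi,\xi]\,dt+\mathcal O(L^5)$.
- In Case I, each remaining term contains a factor $\xi$ or $\int\xi\,dt$, and is $\mathcal O(\Theta)$ by (11). In Case II, the remaining terms are $\mathcal O(L^5)$, because the duration and $V_t$ are $\mathcal O(L^2)$.

This proves (13). Write $Q_i$ for the integral of $R(a)[\xi,\xi]$ over block $i$. The central step is to straighten block $0$ while keeping the constraint on the integral.

**Lemma 5.2 (Straightening a block).** *We have $Q_0=\mathcal O(\Theta)$. There is an admissible function whose cost exceeds the minimum by $\mathcal O(\Theta)$, and which contains a translate of half the chord of block $0$. The translation is a bounded combination of $\Delta^{(1)},\dots,\Delta^{(2k)}$, the increments of the other blocks.*

**Proof:** *Construction.* Replace block $0$ by its chord. Dilate block $i$, in $t$ and $z$, by the factor $\theta_i=1+v_i$ for $i=1,\dots,2k$. Translate the parts in between so that the curve stays connected.

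We require that $\sum_iv_i\Delta^{(i)}=0$, and that the part of the change of $\int z\,dt$ that is linear in $v$ vanishes. These are at most $2k-1$ linear conditions. So there is a solution with $\sum_iv_i^2=1$. The new curve is monotone and has the same endpoints.

Straightening loses the area $\alpha^{(0)}$. The quadratic part of the dilation nearly restores it. With the blocks $1,\dots,2k$ numbered in order of time, the total change of $\int z\,dt$ is

$$
e=\sum_iv_i^2\big(\alpha^{(i)}-\alpha^{(0)}\big)+\frac12\sum_{l<i}v_iv_l\big(T^{(i)}\Delta_z^{(l)}-T^{(l)}\Delta_z^{(i)}\big).
$$

Since the blocks have the same type, its component along $X_j$ is $\mathcal O(c_0T^{(0)}\Delta^{(0)}_j)$, with a constant depending only on $k$. Also $|e|\lesssim T^{(0)}L$. By (11), its $\xi$-component is $\mathcal O(T^{(0)}L^2)$.

On the first half of the chord subtract $\psi(t)e$, where $\psi$ is a fixed polygon, rescaled to that half, with $\int\psi=1$ and $\int\psi^3=0$. For small $c_0$ the result is admissible.

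*The cost in $\mathcal K$.* We first omit $\psi e$, and deform the curve with a parameter $\mu\in[0,1]$. Block $i\ge1$ is dilated by $\theta_i(\mu)=1+\mu v_i$. Block $0$ is dilated by $\theta_0(\mu)=1-\mu$ and followed by the straight segment $\mu\Delta^{(0)}$. The parts in between have factor $1$.

Let $\tilde p$ solve $d\tilde p=H_0\,d(t,\eta)$ along the deformed curve, with the same initial value as $p$.

Each part of the deformed curve starts at a bounded linear combination of marked points. By (11), $H_0=\mathcal O(L^2)$ there and along the straight segment. Since $H_0$ is linear, induction over the parts gives

$$
\tilde p=\theta^2p+\mathcal O(L^3)\ \text{ on a part with factor }\theta,\qquad\tilde p=\mathcal O(L^3)\ \text{ on the segment.}
$$

Add a multiple of $\int\eta\,dt$ to $\mathcal K$ so that its gradient along the original curve is $p$. Along the deformed curve, the gradient is then $\tilde p-\frac12A_0\tilde e$, where $\tilde e$ is the change of $\int\eta\,dt$. At the right end of the arc, $A_0\tilde e=\tilde p-p=\mathcal O(L^3)$. So the gradient is $\tilde p+\mathcal O(L^3)$.

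On a part with factor $\theta$, the $(t,\eta)$-velocity of the deformation has the form $\nu+\theta'(\mu)\,(t,\eta)$, in terms of the original curve. The differentials $dt$ and $d\eta$ are multiplied by $\theta$. Thus (13) yields

$$
\frac{d\mathcal K}{d\mu}=-\frac32\sum_{i=0}^{2k}\theta_i^3\,\theta_i'\,Q_i+\mathcal O(\Theta).
$$

At $\mu=1$, the model $\mathcal K$ has therefore changed by $-\frac38\sum_i(\theta_i^4-1)Q_i+\mathcal O(\Theta)$.

The correction $\psi e$ changes $\mathcal K$ by $\mathcal O(L^5)$. Indeed, on the chord the gradient is $\mathcal O(L^3)$ and the Hessian is $\mathcal O(L^2)$. The double integral vanishes because $A_0$ is skew, and the cubic term vanishes because $\int\psi^3=0$.

*The total cost.* On a part with factor $\theta$, the new $\xi$ equals $\theta\xi+\mathcal O(L^2)$. On the corrected chord it is $\mathcal O(L^2)$. So the quadratic term of (12) changes by $\frac12\sum_i(\theta_i^3-1)Q_i+\mathcal O(\Theta)$.

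Adding the two contributions, $\mathcal J$ changes by

$$
-\frac18\sum_{i=0}^{2k}(\theta_i-1)^2\,(3\theta_i^2+2\theta_i+1)\,Q_i+\mathcal O(\Theta)\ \le\ -\frac{Q_0}8+\mathcal O(\Theta).
$$

Here we used $\theta_0=0$ and $Q_i\ge0$. By minimality the change is nonnegative, and both claims follow. q.e.d.

**The size of $\Theta$.** Let $Q(\delta)$ be the integral of $R(a)[\xi,\xi]$ over the part of the curve within index distance $\delta$ of $a$. Block $0$ contains this part. Lemma 5.2 and the Cauchy–Schwarz inequality give

$$
Q(\delta)\lesssim\Theta\lesssim L^5+L^{5/2}\,Q(CL)^{1/2}.
$$

Put $s=\liminf_{\delta\to0}\log Q(\delta)/\log\delta\in[3,\infty]$. If $s<5$, then $s\ge(1-\kappa)(5+s)/2$. In all cases, therefore,

$$
s\ge\frac{5(1-\kappa)}{1+\kappa}>5-10\kappa .
$$

Inserting this bound once more gives

$$
\Theta=\mathcal O(\delta^{5-10\kappa}). \tag{14}
$$

**Proof of Theorem 3.1:** Fix a small $\delta$. Approximate the function from Lemma 5.2 by Lemma 4.1, and take a recovery sequence $Y_\varepsilon$. We can arrange that $Y_\varepsilon$ contains a straight segment, on a line $\bar x_\varepsilon$, whose limit in the coordinates $z$ is as close as we wish to a translated quarter of the chord of block $0$.

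By Lemma 4.2, we have $\mathcal J_\varepsilon(Y_\varepsilon)\le\mathcal J_\varepsilon(X_\varepsilon)+\mathcal O(\Theta)$ for small $\varepsilon$. By (6), Lemma 2.2 applies to this segment with $\rho=\mathcal O(\Theta)$. Let $G$ be the resulting form.

The increments of the segment are comparable to $\Delta_j^{(0)}$, and its translation is $\mathcal O(\Delta_j^{(0)})$ in each component. For small $\varepsilon$, the interval $D$ lies in the time interval of block $0$. So all competitors on $D$ stay within $|\cdot|_\Delta$-distance $\mathcal O(1)$ of $\bar x_\varepsilon$.

By (3) and Lemma 2.1, a multiple of $G$ is then allowed in the definition of $E(D)$. We obtain

$$
\frac{E(D)}{\mathcal E(I)}\lesssim\Theta+\int_{\text{block }0}|X_\varepsilon-\bar x_\varepsilon|_G^2\,dt+o(1).
$$

The term $C_0(\rho/T)|\cdot|_\Delta^2$ in $G$ contributes $\mathcal O(\Theta)$. The other term of $G$ is the Hessian at the midpoint of the segment. By claims 1 and 2 of Lemma 4.2, its contribution converges. Up to an arbitrarily small error, the limit is

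$$
\int_{\text{block }0}\bar R\,[z-\bar z,\,z-\bar z]\,dt ,
$$

where $\bar z$ is the line of the translated chord and $\bar R$ is the value of $R$ at a point of that chord.

This point is a bounded affine combination of marked points. Hence $\bar R=R(a)+\mathcal O(L)$, and the $\eta\eta$-block of $\bar R$ is $\mathcal O(L^2)$. Also $\bar\xi=\mathcal O(L^2)$ on block $0$. So the last integral is

$$
\lesssim\int_{\text{block }0}\big(|\xi-\bar\xi|^2+L^2|\eta-\bar\eta|^2\big)\,dt\lesssim Q_0+L^5\lesssim\Theta .
$$

The other two terms of $\mathcal E(D)$ are harmless. We have $\varepsilon=o(\mathcal E(I))$, and $\lim|D|/|I|\lesssim\delta$ because $P$ is differentiable at $a$. With (14),

$$
\limsup_{\varepsilon\to0}\frac{\mathcal E(D)}{\mathcal E(I)}\lesssim\delta^{5-10\kappa}+\delta^{\beta_2}.
$$

Both exponents exceed $\beta_1$, and $D$ meets $\Sigma$. For small $\delta$ this contradicts (5). q.e.d.

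## 6 Finite Element Method

**Approximation of the optimal value.**

**Theorem 6.1 (Approximation).** *Let (A1)–(A3) hold for problem (1), and let $\gamma>0$. There is a constant $C$ such that, for every $N\ge1$, some $U$-valued piecewise constant control $u_N$ with at most $N$ pieces satisfies*

$$
J(u_N)-J^\star\le C\,N^{-4+\gamma}.
$$

**Proof:** We may assume $\gamma<1$. Put $\beta=5-\gamma$. By (4) with $Y=X_{\varepsilon/2}$ and Theorem 3.1,

$$
J(X_\varepsilon)-J(X_{\varepsilon/2})\le\varepsilon\,n_{\varepsilon/2}+\mathcal O(\varepsilon^2)\lesssim\varepsilon^{1-1/\beta}.
$$

Polygons are dense among paths, so (4) also gives $J(X_\varepsilon)\to J^\star$. Summing over $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$ yields $J(X_\varepsilon)-J^\star\lesssim\varepsilon^{1-1/\beta}$.

For large $N$ take $\varepsilon=N^{-\beta}$. Then $n_\varepsilon\le N$, and the gap is $\mathcal O(N^{1-\beta})$. Small $N$ are covered by the constant. q.e.d.

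**The exponent cannot be raised.** Take $\dot y=u$, $y(0)=0$, $|u|\le1$, $\varphi=0$ and $f=(y-t^2/2)^2$. Then $J^\star=0$. On an interval of length $\ell$, every line has cost at least $\ell^5/720$. By convexity, every control with $N$ constant pieces has $J\ge N^{-4}/720$.

**The penalty-barrier method.** Let $U=\{u:\ a_l\cdot u\le b_l\text{ for all }l\}$ have interior points, with the inequalities scaled so that $b_l-a_l\cdot u\le1$ on $U$.

Let $\mathcal X_{N,d}$ consist of all pairs $(y,u)$ that are piecewise polynomial of degree at most $d$ on some partition into at most $N$ intervals, with $y$ continuous and $u(t)\in U$. The nodes are unknowns. Following [1, 2], define

$$
r(y,u)=|y(0)-y_0|^2+\int_0^1\Big|\dot y-g_0(y,t)-\sum_iu_ig_i(y,t)\Big|^2dt,
$$

$$
F_{\omega,\tau}=F+\frac r{2\omega}-\tau\sum_l\int_0^1\log(b_l-a_l\cdot u)\,dt .
$$

**Theorem 6.2 (Convergence).** *Let (A1)–(A3) hold, let $U$ have interior points, and let $F$ be bounded below on all pairs $(y,u)$ with $u(t)\in U$. Choose $d\ge4$, $\omega=N^{-4}$ and $\tau=\omega^2$. Let $(y_h,u_h)$ minimize $F_{\omega,\tau}$ globally over $\mathcal X_{N,d}$, up to an error $\omega$. Then for every $\gamma>0$, as $N\to\infty$,*

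$$
\big(J(u_h)-J^\star\big)+|F(y_h,u_h)-J^\star|+\sqrt{r(y_h,u_h)}=\mathcal O(N^{-4+\gamma}).
$$

**Proof:** Take the control from Theorem 6.1 with $\lfloor N/2\rfloor$ pieces. Move it towards a fixed interior point of $U$ by the fraction $\omega$. Refine the partition to at most $N$ intervals of length $\mathcal O(1/N)$, and interpolate the exact state by continuous piecewise quartics.

This pair has residual $r=\mathcal O(N^{-8})$ and barrier term $\mathcal O(\tau\log N)$. Hence

$$
F_{\omega,\tau}(y_h,u_h)\le J^\star+\mathcal O(N^{-4+\gamma}).
$$

The barrier term is nonnegative and $F$ is bounded below, so $r:=r(y_h,u_h)=\mathcal O(\omega)$. By (A3) and Gronwall's inequality, $y_h$ is within $\mathcal O(\sqrt r)$ of the exact state of $u_h$. Thus $|F(y_h,u_h)-J(u_h)|\lesssim\sqrt r$, and

$$
J(u_h)-J^\star+\frac r{2\omega}\lesssim N^{-4+\gamma}+\sqrt r .
$$

Young's inequality absorbs $\sqrt r$ into $r/(4\omega)$, at the price $\mathcal O(\omega)$. Since $J(u_h)\ge J^\star$, all three bounds follow. q.e.d.

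**Regularization by total variation.** The control $u_N$ has total variation $\mathcal O(N)$. Comparing with it for $N\approx\varepsilon^{-1/5}$ shows that, under (A1)–(A3), every minimizer of $J+\varepsilon\,\mathrm{TV}(u)$ has optimality gap $\mathcal O(\varepsilon^{4/5-\gamma})$ for every $\gamma>0$. For the free-endpoint class (1), this is a rate of the kind sought in [10], with no hypothesis on switching times.

## 7 Conclusion

For problem (1) under (A1)–(A3), the convergence order of direct transcription with movable nodes is arbitrarily close to four, whatever the number of controls and however irregular the solution. For piecewise constant controls, four is the best possible exponent.

Three questions remain open here. First, the constant in Theorem 6.1 comes from compactness and is not explicit, and we do not know whether the loss $\gamma$ can be removed. Second, the proof compares scalar costs, so it does not cover terminal or state constraints. Third, Theorem 6.2 concerns global minimizers and does not say how a non-linear programming solver finds them.
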